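# Smooth Losses Form a Lattice: Reconciling the Logical and Geometric Properties of Differentiable Logics

Claude

*Autonomous unpublished manuscript*

**Abstract.** A differentiable logic (DL) compiles specifications into loss functions. Logic asks that its conjunction and disjunction be lattice operations, and gradient descent asks that they be smooth and sensitive to every argument. No operations on real numbers do both. We show that operations on *loss functions* do. The losses that satisfy two simple axioms are automatically smooth, and they form a complete lattice under the pointwise order. This yields a first-order DL that has all eight logical and geometric properties listed by Ślusarz et al. Its loss vanishes exactly on true specifications, and its order is sound and complete for the additive fragment of Gentzen's calculus. Over finite domains, its values and gradients are exactly computable in time polynomial in the ground formula. Its trade-off between accuracy and curvature is independent of formula size and optimal in the worst case, while log-sum-exp and additive noise can be exponentially worse. The semantics extends to compact domains and to multiplicative-additive linear logic.

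## 1 Introduction

Differentiable logics make it possible to train a neural network against the property that will later be verified. Each atomic statement about the network receives a loss, and the DL combines these into a loss for the whole specification. Examples include DL2 [12], fuzzy DLs [17], the STL metric of Varnai and Dimarogonas [25], and quantitative linear logic (QLL) [6, 13].

Consider three redundant networks, and let $p_i$ say that the $i$-th is robust at a given input. There are two natural ways to require that a majority be robust:
$$\varphi_D=(p_1\wedge p_2)\vee(p_2\wedge p_3)\vee(p_1\wedge p_3),\qquad \varphi_C=(p_1\vee p_2)\wedge(p_2\vee p_3)\wedge(p_1\vee p_3).$$
The basic sequent rules for $\wedge$ and $\vee$ derive $\varphi_C$ from $\varphi_D$, so the loss of $\varphi_D$ ought to bound that of $\varphi_C$. Suppose that each $p_i$ has loss $1$. The Gödel DL respects the derivation, but is not differentiable at this point. QLL is differentiable, but it gives the premise the loss $2/3$ and the conclusion the loss $3/2$.

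Ślusarz, Komendantskaya, Daggitt, Stewart and Stark [23] studied this conflict in their meta-language LDL. They compared six DLs on eight properties, and every DL failed at least two.

The first problem is therefore: *can one DL have both the logical and the geometric properties, with quantifiers that commute with its connectives?* The known obstacle is that no operation on the reals is idempotent, associative and shadow-lifting [25]. STL consequently gives up associativity, and QLL gives up idempotence.

The second problem concerns proofs: *can smooth losses be matched to an ordinary sequent calculus?* Affeldt et al. [1] obtain calculi in which the lattice connectives are the non-smooth $\min$ and $\max$. Capucci et al. [6] obtain smooth connectives by making provability itself real-valued.

The third problem is cost: *can this be done tractably and accurately?* Semantic loss [28] is smooth and obeys all Boolean laws, but evaluating it is #P-hard. Averaging the Gödel DL over additive noise, as in [7], also keeps the lattice laws, but we will see that its accuracy is far from optimal.

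We answer all three questions positively with one construction, the *modulus DL* (ModDL). The impossibility result assumes that the loss of $\varphi\wedge\psi$ at a point depends only on the losses of $\varphi$ and $\psi$ at that point. Compositionality does not require this. We single out a class of *admissible* loss functions and define the conjunction of two losses as the least admissible loss above both. Section 4 proves that this loss exists and is smooth.

Section 5 proves soundness and completeness (§5.1), the eight properties (§5.2), and tractability and optimality (§5.3). It then adds infinite quantifiers and linear implication (§5.4). On formulae without repeated literals ModDL coincides with QLL, so it shows how to treat repetition in QLL so as to recover ordinary logic. The distributive law is not recovered, and Theorem 5.2 identifies exactly which laws are.

## 2 Background

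Throughout, $I$ is a finite set of literals and $r\in\mathbb R_+^I$ lists their losses, with $0$ meaning true. Products, powers, minima and inequalities of vectors are coordinatewise. We write $\mathbf 1_A$ for the indicator of $A$ and $v_+$ for $\max(v,0)$.

### 2.1 Pointwise Connectives

Two losses will serve as references.

- The *Gödel loss* $G_\varphi(r)$ reads $\wedge$ as $\max$ and $\vee$ as $\min$.
- The *series-parallel loss* $S_\varphi(r)$ reads $\wedge$ as $a+b$ and $\vee$ as $(a^{-1}+b^{-1})^{-1}$. This is the additive part of QLL at hardness $\beta$, after replacing each truth value $t$ by $t^{-\beta}$.

Passing from numbers to vectors does not remove the obstacle of [25]. Suppose a differentiable operation on an open subset of $\mathbb R^k$ is commutative and idempotent. On the diagonal, both its partial Jacobians equal $J=\frac12\mathrm{Id}$. Associativity would force $J^2=J$. We will therefore use functions as truth values.

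### 2.2 Blockers and Modulus

A *body* is a closed convex set $K\subseteq\mathbb R_+^I$ with $K+\mathbb R_+^I\subseteq K$. It is *proper* if $K\ne\emptyset$ and $0\notin K$. Bodies form a complete lattice, whose meets are intersections and whose joins are closed convex hulls of unions. Finite joins need no closure, since all nonempty bodies have the same recession cone [21, Cor. 9.8.1].

For any $K\subseteq\mathbb R_+^I$, define its *blocker* and its *modulus* by
$$b(K)=\{w\ge0:\langle w,z\rangle\ge1\text{ for all }z\in K\},\qquad E_K(r)=\inf_{z\in K}\sum_i r_iz_i^2 .$$
A blocker is always a body. By separation, $b(b(K))=K$ for every body $K$ [14]. For a function $F$ of $r>0$, put $F^*(r)=1/F(1/r)$. The following duality is known [19, 2].

**Lemma 2.1.** *Let $K$ be a proper body and $r>0$. The infimum $E_K(r)>0$ is attained at a unique $z$, and $w=rz/E_K(r)$ lies in $b(K)$. Moreover, $E_{b(K)}=E_K^*$.*

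*Proof.* The objective is coercive and strictly convex. Optimality gives $\langle rz,z'-z\rangle\ge0$ for all $z'\in K$, so $w\in b(K)$. For any $w'\in b(K)$, Cauchy–Schwarz gives $1\le\langle w',z\rangle^2\le E_K(r)\sum_i w_i'^2/r_i$. Equality holds for $w'=w$. ∎

## 3 Syntax and Sequent Calculus

We use first-order formulae in negation normal form over a finite relational signature:
$$\varphi::=P(\vec x)\mid\neg P(\vec x)\mid\varphi\wedge\varphi\mid\varphi\vee\varphi\mid\forall x.\varphi\mid\exists x.\varphi .$$
A predicate stands for a comparison between real expressions, which may involve networks and vectors as in LDL. Negation of compound formulae is given by De Morgan's laws.

The *additive calculus* consists of the rules of LJ for these connectives, restricted to sequents with one formula on each side. Its axioms are $l\vdash l$ for literals $l$, and its rules are
$$\frac{\varphi\vdash\psi_1\quad\varphi\vdash\psi_2}{\varphi\vdash\psi_1\wedge\psi_2}\,(\wedge R)\qquad\frac{\varphi_j\vdash\psi}{\varphi_1\wedge\varphi_2\vdash\psi}\,(\wedge L)\qquad\frac{\varphi\vdash\psi_j}{\varphi\vdash\psi_1\vee\psi_2}\,(\vee R)\qquad\frac{\varphi_1\vdash\psi\quad\varphi_2\vdash\psi}{\varphi_1\vee\varphi_2\vdash\psi}\,(\vee L)$$
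$$\frac{\varphi\vdash\psi[y/x]}{\varphi\vdash\forall x.\psi}\,(\forall R)\qquad\frac{\varphi[y/x]\vdash\psi}{\forall x.\varphi\vdash\psi}\,(\forall L)\qquad\frac{\varphi\vdash\psi[y/x]}{\varphi\vdash\exists x.\psi}\,(\exists R)\qquad\frac{\varphi[y/x]\vdash\psi}{\exists x.\varphi\vdash\psi}\,(\exists L).$$
In $(\forall R)$ and $(\exists L)$, the variable $y$ is not free in the conclusion.

Until §5.4, variables range over a finite nonempty domain $D$, such as a training sample. Once free variables are assigned, a formula expands into a *ground formula* with $|D|$-ary connectives. We take $I$ to be the set of ground literals, write $\bar\imath$ for the complement of $i$, and write $\mathrm{lit}(\varphi)$ for the ground literals in $\varphi$. A set $A\subseteq I$ *satisfies* $\varphi$ if $\varphi$ evaluates to true when exactly the literals in $A$ are declared true.

## 4 Loss Function Semantics of ModDL

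### 4.1 Semantics of Truth Values

**Definition 4.1 (Admissible loss).** A function $F:(0,\infty)^I\to(0,\infty)$ is *admissible* if:

1. $F(\alpha r)=\alpha F(r)$ for all $\alpha>0$;
2. $F(r+s)\ge F(r)+F(s)$ for all $r,s>0$, and the same holds for $F^*$.

We also admit the two *trivial* losses $0$ and $\infty$, which play the roles of $\top$ and $\bot$.

The second axiom expresses gradual improvement: reducing the literal losses by $s$ reduces the total by at least $F(s)$. It is also imposed on $F^*$, which will interpret negation. Neither $\max$ nor $\min$ is admissible, so the class is not closed under pointwise lattice operations. It is nevertheless a lattice.

**Theorem 4.1 (Admissible losses form a lattice).** *The map $K\mapsto E_K$ is a bijection from bodies to admissible losses, and $K\subseteq K'$ if and only if $E_K\ge E_{K'}$. Hence admissible losses form a complete lattice under the pointwise order.*

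*Proof.* The trivial losses correspond to the two improper bodies. For proper $K$, both $E_K$ and $E_K^*=E_{b(K)}$ are infima of linear functions, so $E_K$ is admissible.

Conversely, for nontrivial admissible $F$, put
$$K_F=\Big\{z\ge0:\sum_i r_iz_i^2\ge F(r)\text{ for all }r>0\Big\}.$$
The function $F$ is concave, so it has a supergradient $y$ at each $r$. Homogeneity gives $\langle y,r\rangle=F(r)$, and then $\langle y,s\rangle\ge F(s)>0$ for all $s>0$. Thus $y\ge0$ and $\sqrt y\in K_F$. This proves $F=E_{K_F}$.

It remains to see that $K_F$ is a body. For $z,w\ge0$ we have
$$\inf_{r>0}\Big(\sum_i r_iz_i^2\Big)\Big(\sum_i w_i^2/r_i\Big)=\langle z,w\rangle^2. \tag{1}$$
One inequality is Cauchy–Schwarz. For the other, take $r=(w+\eta)/(z+\eta)$ and let $\eta\downarrow0$.

Let $W\subseteq\mathbb R_+^I$ be any set with $F^*=E_W$. Since $F(r)=1/E_W(1/r)$, a vector $z$ lies in $K_F$ exactly when the product in (1) is at least $1$ for all $r>0$ and $w\in W$. Hence $K_F=b(W)$.

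Taking $W=K_{F^*}$ shows that $K_F$ is a body. If $F=E_K$ for a body $K$, taking $W=b(K)$ gives $K_F=K$. So $K\mapsto E_K$ and $F\mapsto K_F$ are mutually inverse, and both reverse the order by definition. ∎

We say that $g$ has *curvature at most $L$* if it is differentiable and, for all $x$ and $h$,
$$|g(x+h)-g(x)-\langle\nabla g(x),h\rangle|\le\tfrac L2\|h\|_\infty^2 .$$

**Theorem 4.2 (Admissible losses are smooth).** *Let $F=E_K$ be nontrivial, and let $z$ be the minimiser at $r>0$. Then $F$ is continuously differentiable, $\nabla F(r)=z^2$, and $x\mapsto\log F(\exp x)$ has curvature at most $1$.*

*Proof.* The vector $\pi=rz^2/F(r)$ is a probability vector. For every vector $t>0$,
$$\Big(\sum_i\pi_i/t_i\Big)^{-1}\le\frac{F(tr)}{F(r)}\le\sum_i\pi_it_i. \tag{2}$$
The upper bound comes from testing $E_K(tr)$ with $z$. The lower bound comes from testing $E_{b(K)}(1/(tr))$ with the vector $w$ of Lemma 2.1.

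The two bounds agree to first order at $t=\mathbf 1$, so $\nabla F(r)=z^2$. A differentiable concave function has a continuous gradient.

Finally, the second derivative of $\tau\mapsto\log\sum_i\pi_ie^{\tau h_i}$ is a variance of $h$, so it is at most $\|h\|_\infty^2$. Therefore $\log\sum_i\pi_ie^{\pm h_i}\le\pm\langle\pi,h\rangle+\frac12\|h\|_\infty^2$. Now use (2) with $t=\exp h$. ∎

### 4.2 Semantics of Formulae

We interpret the connectives and quantifiers by the lattice operations. Put $\bar r_i=r_{\bar\imath}$ and $[w,z]=\langle\bar w,z\rangle$.

| Syntax | Loss $[\![\varphi]\!]$ | Body $K_\varphi$ |
|---|---|---|
| literal $i$ | $r\mapsto r_i$ | $\{z\ge0:z_i\ge1\}$ |
| $\wedge$, $\forall$ | least admissible upper bound | intersection |
| $\vee$, $\exists$ | greatest admissible lower bound | convex hull of the union |
| $\neg$ | $(\neg F)(r)=F^*(\bar r)$ | $\neg K=\{w\ge0:[w,z]\ge1\text{ for all }z\in K\}$ |

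The operation $\neg$ is an order-reversing involution that exchanges complementary literals. It therefore agrees with De Morgan negation of formulae. If $r_{\bar\imath}=1/r_i$ for all $i$, then $[\![\neg\varphi]\!](r)=1/[\![\varphi]\!](r)$, as in QLL. We extend $[\![\varphi]\!]=E_{K_\varphi}$ to all $r\ge0$ by the same infimum.

**Lemma 4.1.** *For every ground formula $\varphi$:*

1. *$z\in K_\varphi$ if and only if $\min(z,\mathbf 1_{\mathrm{lit}(\varphi)})\in K_\varphi$.*
2. *If $A$ satisfies $\varphi$, then $\mathbf 1_A\in K_\varphi$.*
3. *If $I\setminus B$ does not satisfy $\varphi$, then $\sum_{i\in B}z_i\ge1$ for all $z\in K_\varphi$.*
4. *If no literal occurs twice in $\varphi$, then $[\![\varphi]\!]=S_\varphi$.*

*Proof.* We use induction on $\varphi$. All four claims are clear for literals.

In (1), the backward direction is upward closure. The forward direction for a conjunction follows from the induction hypothesis and upward closure. For a disjunction, $z$ is a convex combination of points from the bodies of the disjuncts. The same combination of their truncations lies in $K_\varphi$, and it lies below both $z$ and $\mathbf 1_{\mathrm{lit}(\varphi)}$.

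In (2), the set $A$ satisfies every conjunct, or some disjunct. In (3), the inequality holds for some conjunct, or for every disjunct and hence on their convex hull.

In (4), conjuncts constrain disjoint coordinates by (1), so the minimisation separates into a sum. Disjunctions follow by negation. ∎

In particular, $K_\varphi$ is proper, and the infimum may be taken over the compact set $K_\varphi\cap[0,1]^I$.

**Example 4.1 (Majority).** Return to the Introduction, with $r=(1,1,1)$. The minimiser for $\varphi_D$ is $(\frac23,\frac23,\frac23)$, so the loss is $\frac43$ and each network receives the gradient $\frac49$. The minimiser for $\varphi_C$ is $(\frac12,\frac12,\frac12)$, so the loss is $\frac34$. The derivation $\varphi_D\vdash\varphi_C$ is respected. The converse sequent needs distributivity, which therefore fails.

## 5 Using ModDL to Reconcile Properties of DLs

### 5.1 Soundness and Completeness

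We first compare losses with truth.

**Theorem 5.1 (Adequacy).** *Let $n=|\mathrm{lit}(\varphi)|$. For all $r\ge0$,*
$$G_\varphi(r)/n\le[\![\varphi]\!](r)\le n\,G_\varphi(r).$$
*In particular, $[\![\varphi]\!](r)=0$ if and only if the literals of zero loss satisfy $\varphi$.*

*Proof.* Put $\gamma=G_\varphi(r)$. By induction on $\varphi$, the set $\{i:r_i\le t\}$ satisfies $\varphi$ exactly when $t\ge\gamma$. Lemma 4.1(2) with $A=\{i\in\mathrm{lit}(\varphi):r_i\le\gamma\}$ gives the upper bound. Lemma 4.1(3) with $B=\{i\in\mathrm{lit}(\varphi):r_i\ge\gamma\}$ gives $\sum_i r_iz_i^2\ge\gamma\sum_{i\in B}z_i^2\ge\gamma/n$ on $K_\varphi$. ∎

The bounds do not depend on the size of $\varphi$ or on its quantifier depth. No such bounds hold for $S_\varphi$, as $p\vee\dots\vee p$ shows.

We next compare losses with proofs. A *model* consists of a finite nonempty domain, a finite set $I$ of complementary pairs, and an arbitrary admissible loss on $I$ for each ground atom. Negated atoms and compound formulae are interpreted as in §4.2. The interpretation given there is one such model.

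**Theorem 5.2 (Soundness and completeness).** *A sequent $\varphi\vdash\psi$ is derivable in the additive calculus if and only if $[\![\varphi]\!]\ge[\![\psi]\!]$ in every model, under every assignment of the free variables.*

*Proof.* Each rule expresses a defining property of least upper bounds or greatest lower bounds, which gives soundness. For completeness, see Appendix A. ∎

Thus training that brings the loss of a specification below some threshold does the same for all its derivable consequences.

### 5.2 Logical and Geometric Properties

Shadow-lifting asks that a conjunction have a positive derivative with respect to each conjunct. When conjuncts share literals, we must say how one of them is varied.

**Definition 5.1 (Derivative with respect to an operand).** Let $\psi$ be an operand of the conjunction or disjunction $\varphi$, and let $r>0$. Obtain $r^t$ by multiplying the coordinates in $\mathrm{lit}(\psi)$ by $t$, so that $[\![\psi]\!](r^t)=t[\![\psi]\!](r)$. Put
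$$\frac{\partial[\![\varphi]\!]}{\partial[\![\psi]\!]}=\frac1{[\![\psi]\!](r)}\,\frac{d}{dt}[\![\varphi]\!](r^t)\Big|_{t=1}.$$

If the operands have disjoint literals, the other operands stay fixed along this path. The quantity is then the partial derivative used in [23, 25].

**Theorem 5.3 (Laws and shadow-lifting).** *In ModDL, $\wedge$ and $\vee$ are idempotent, commutative, associative, mutually absorptive and scale-invariant. The quantifier $\forall$ commutes with $\wedge$, and $\exists$ commutes with $\vee$. For arbitrary formulae $\psi_1,\dots,\psi_M$, every $j$ and every $r>0$,*
$$\frac{\partial[\![\bigwedge_k\psi_k]\!]}{\partial[\![\psi_j]\!]}\ge1,\qquad\frac{\partial[\![\bigvee_k\psi_k]\!]}{\partial[\![\psi_j]\!]}\ge\left(\frac{[\![\bigvee_k\psi_k]\!](r)}{[\![\psi_j]\!](r)}\right)^2>0 .$$

*Proof.* The logical laws hold in every complete lattice. For $\alpha>0$, the map $F\mapsto\alpha F$ is an order automorphism. It therefore commutes with both connectives, which is scale invariance.

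Let $F$ be the loss of the compound formula and $z$ its minimiser at $r$. By Theorem 4.2, the derivative in $t$ is $\Delta=\sum_{i\in\mathrm{lit}(\psi_j)}r_iz_i^2$.

For a conjunction, $z\in K_{\psi_j}$, so Lemma 4.1(1) gives $\Delta\ge[\![\psi_j]\!](r)$.

For a disjunction, let $z'$ be the minimiser for $\psi_j$. It is supported on $\mathrm{lit}(\psi_j)$ and lies in the body of $F$. Lemma 2.1 and Cauchy–Schwarz give $F(r)^2\le\langle rz,z'\rangle^2\le\Delta\,[\![\psi_j]\!](r)$. ∎

Smoothness must also survive when a literal becomes true. Give each literal a *violation* $v_i\in\mathbb R$ such that it holds when $v_i\le0$. For a comparison $a\le b$, the violation is $a-b$. A continuous loss has a closed zero set, so strict comparisons must be given a margin, which preserves soundness. The *training loss* is
$$\ell_\varphi(v)=[\![\varphi]\!](v_+^2).$$

**Theorem 5.4 (Global smoothness).** *For every $\varphi$, the loss $\ell_\varphi$ is differentiable on all of $\mathbb R^I$, and*
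$$-4\|h\|_2^2\le\ell_\varphi(v+h)-\ell_\varphi(v)-\langle\nabla\ell_\varphi(v),h\rangle\le\|h\|_2^2 .$$
*Thus its gradient is $8$-Lipschitz, whatever the formula. Moreover, $\|\nabla\ell_\varphi(v)\|_1\ge2G_\varphi(v_+)/n$, so the gradient in $v$ is nonzero whenever $\varphi$ is false.*

*Proof.* Put $u=v_+$. Let $z,z'\in K_\varphi\cap[0,1]^I$ be minimisers at $v$ and $v+h$. Coordinatewise, we have
$$u^2+2uh\le(v+h)_+^2\le(u+h)^2 .$$
Testing $\ell_\varphi(v+h)$ with $z$ gives the upper bound, with $2uz^2$ in place of the gradient. For the lower bound, use the identity
$$(u^2+2uh)z'^2=u^2z^2+2uhz^2+2u^2z(z'-z)+\big(u(z'-z)+h(z'+z)\big)^2-h^2(z'+z)^2 .$$
Sum over the coordinates. The third term has nonnegative sum by optimality of $z$, the fourth is nonnegative, and $z+z'\le2$. This proves the lower bound, and hence $\nabla\ell_\varphi(v)=2uz^2$.

The last claim follows from Lemma 4.1(3) with $B=\{i\in\mathrm{lit}(\varphi):u_i\ge G_\varphi(u)\}$. ∎

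Table 1 collects the results. Its first three columns are from [23]. The QLL column describes $S_\varphi$, with quantifiers expanded over $D$. Soundness means that zero loss implies truth.

**Table 1.** The eight properties of [23]. The entry marked * holds for the connectives only.

| Property | DL2 | Gödel | STL | QLL | **ModDL** |
|---|---|---|---|---|---|
| Weak smoothness | yes* | no | yes | yes | **yes** |
| Shadow-lifting | yes | no | yes | yes | **yes** |
| Scale invariance | yes | yes | yes | yes | **yes** |
| Idempotence | no | yes | yes | no | **yes** |
| Commutativity | yes | yes | yes | yes | **yes** |
| Associativity | yes | yes | no | yes | **yes** |
| Quantifier commutativity | no | yes | no | yes | **yes** |
| Soundness | yes | yes | no | yes | **yes** |

### 5.3 Cost and Accuracy of Evaluation

**Theorem 5.5 (Tractability).** *Let the ground formula $\varphi$ have $N$ nodes and $n$ distinct literals. Then $[\![\varphi]\!](r)$ is the value of a convex quadratic program with $O(Nn)$ variables and constraints. For rational $r>0$ and $v$, the values and gradients of $[\![\varphi]\!]$ and $\ell_\varphi$ can be computed exactly in deterministic polynomial time.*

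*Proof.* We apply Balas's formulation of convex hulls [4] recursively. Give each node $u$ variables $z^u\in\mathbb R_+^n$ and $\lambda^u\ge0$, and impose the following constraints.

- At a leaf with literal $i$, require $z_i^u\ge\lambda^u$.
- At a conjunction, each child has the same pair $(z,\lambda)$ as its parent.
- At a disjunction, the pairs of the children sum to that of the parent.

By induction, the feasible values of $z^u$ form $\lambda^uK_u$ when $\lambda^u>0$, and $\mathbb R_+^n$ when $\lambda^u=0$. Set $\lambda=1$ at the root and minimise $\sum_i r_iz_i^2$ there. Rational convex quadratic programs can be solved exactly in polynomial time [16]. The gradients are $z^2$ and $2v_+z^2$. ∎

To measure accuracy, we use signed margins $x=-v$. The exact *robustness* $\rho_\varphi(x)$ reads $\wedge$ as $\min$ and $\vee$ as $\max$. A function $g$ has *error at most $\varepsilon$* if $|g-\rho_\varphi|\le\varepsilon$ everywhere. At hardness $\beta>0$, ModDL gives the smooth robustness
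$$\rho_\varphi^\beta(x)=-\beta^{-1}\log[\![\varphi]\!](\exp(-\beta x)).$$
Using $S_\varphi$ here gives nested log-sum-exp, which we call the *QLL robustness*. By Theorems 4.2 and 5.1, $\rho^\beta_\varphi$ has curvature at most $L=\beta$ and error at most $\varepsilon=(\ln n)/\beta$. So for every formula ModDL achieves
$$L\varepsilon=\beta\varepsilon=\ln n. \tag{3}$$

**Theorem 5.6 (Optimality).** *There is an absolute constant $c>0$ for which the following hold. All formulae are negation-free, over $n$ atoms.*

1. *Let $n$ be a power of two. Every approximation of the robustness of $p_1\vee\dots\vee p_n$ with error at most $\varepsilon$ and curvature at most $L$ has $L\varepsilon\ge\frac14\log_2n$.*
2. *Let $n$ be even. There is a family of formulae of polynomial size with the following property. If $Z$ is an integrable random vector, and $x\mapsto\mathbb E\rho_\varphi(x+Z)$ has error at most $\varepsilon$ and curvature at most $L$ for each $\varphi$ in the family, then $L\varepsilon\ge\sqrt{n/8}$.*
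3. *Let $n$ be a sufficiently large power of two. There is a formula $\varphi$ with the following property. If a twice differentiable $g$ has error at most $\varepsilon$ and second-order Taylor remainders at most $\frac M6\|h\|_\infty^3$, then $M\varepsilon^2\ge c\sqrt{n/\ln n}$.*
4. *For every formula equivalent to that $\varphi$, the error $\varepsilon$ of the QLL robustness satisfies $\beta\varepsilon\ge c\,(n/\ln n)^{1/4}$.*

*Proof.* See Appendix B. ∎

Part 1 is a version of known bounds for smoothing the maximum [11, 22]. It shows that (3) is optimal up to a constant factor. Parts 2 and 4 show that additive noise and log-sum-exp can cost a power of $n$ where ModDL costs $\ln n$, and that rewriting the formula does not help log-sum-exp. The formula in parts 3 and 4 has exponential size. Part 3 shows that no DL has a polylogarithmic analogue of (3) for the next derivative.

### 5.4 Infinite Quantifiers and Implication

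**Compact domains.** Let $D$ be a nonempty compact metric space, such as the ball in a robustness property. Suppose each predicate and each negated predicate has a $\Lambda$-Lipschitz violation function, with tuples carrying the maximum metric.

For $j\ge1$, choose a finite $2^{-j}$-net $D_j$, and let $n_j$ count all ground literals over it. Let $\ell^j_\varphi$ be the training loss over $D_j$, with violations lowered by $\Lambda2^{-j}$ and free variables rounded to a nearest net point. Define
$$\ell_\varphi^\infty=\sum_{j\ge1}2^{-j}\,\ell_\varphi^j/n_j .$$

**Theorem 5.7 (Infinite quantifiers).** *The series converges, and $\ell^\infty_\varphi=0$ if and only if $\varphi$ is true over $D$. If $\varphi\vdash\psi$ is derivable, then $\ell_\varphi^\infty\ge\ell_\psi^\infty$. In particular, the logical laws of Theorem 5.3 hold. For fixed $\Lambda$, the loss has curvature at most $8$ as a function of the violation functions, in the supremum norm.*

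*Proof.* See Appendix C.1. ∎

**Linear implication.** Both [1] and [6] also ask for a residuated implication. We obtain one from Girard's phase semantics [15] for propositional multiplicative-additive linear logic (MALL).

Take the multiplicative monoid of Laurent polynomials $z=\sum_g z_g\,g$ in the atoms $p_1,\dots,p_m$, with nonnegative coefficients. For a subset $X$, put
$$X^\perp=\{w:\text{the constant term of }zw\text{ is at least }1\text{ for all }z\in X\}.$$
Interpret an atom $p$ by $X_p=\{z:z_p\ge1\}=\{p^{-1}\}^\perp$, negation by $X^\perp$, $\wedge$ by intersection, and $\otimes$ by $(XY)^{\perp\perp}$. The connectives $\vee$ and *par* are their De Morgan duals, and $\varphi\multimap\psi$ is $\neg(\varphi\otimes\neg\psi)$. For $r\in(0,\infty)^m$, let $g(r)$ be the value of the monomial $g$, and define
$$[\![\varphi]\!](r)=\inf_{z\in X_\varphi}\sum_g g(r)\,z_g^2 .$$

The *degree* of a literal is $1$. Additive connectives take the maximum of degrees, and multiplicative connectives take their sum. Extend $G_\varphi$ and $S_\varphi$ by reading both multiplicatives as products and negation as the reciprocal. Then $S_\varphi$ is the loss of full QLL.

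**Theorem 5.8 (A smooth model of MALL).** *Let $\varphi,\psi$ be unit-free MALL formulae, and let $\varphi$ have degree $d$.*

1. *If $\varphi\vdash\psi$ is provable in MALL, then $[\![\varphi]\!]\ge[\![\psi]\!]$. Also, $[\![\neg\varphi]\!]=1/[\![\varphi]\!]$.*
2. *On additive formulae, the loss is that of §4.2 with $r_{\neg p}=1/r_p$. If no atom occurs twice in $\varphi$, then $[\![\varphi]\!]=S_\varphi$.*
3. *The function $\log[\![\varphi]\!](\exp x)$ has curvature at most $d^2$, and it is within $2d\ln(2m+1)$ of $\log G_\varphi(\exp x)$.*

*Proof.* See Appendix C.2. ∎

## 6 Conclusions, Related and Future Work

**Conclusions.** The conflict between lattice laws and useful gradients comes from evaluating connectives pointwise. When connectives act on admissible losses, one DL has all eight properties of [23], a sound and complete calculus, polynomial-time evaluation, and optimal worst-case accuracy for its curvature.

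**Foundations of DLs.** The closest work is QLL [6, 13], together with the algebraic study [1]. QLL keeps pointwise operations and changes the notion of proof. We keep ordinary proofs and change the operations only where operands share atoms. The impossibility result of [25], left for further study in [23], remains valid for pointwise connectives. ModDL escapes it by giving the type of Booleans a function space in place of a real interval.

**Convex sets and networks.** Modulus and blocking duality are due to Duffin [10], Fulkerson [14], Lovász [19] and Albin et al. [2]. The concavity of modulus and the formula for its gradient belong to that theory. Functions that are both concave and inverse-concave also occur in curvature flows [3]. Obtaining smoothness from two-sided bounds is the principle behind Lasry–Lions regularisation [18]. Combining intersections with convex hulls is standard in disjunctive programming [4]. Our contribution is to identify these objects with a lattice of losses and to establish its logic.

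**Proof theory.** The propositional additive calculus goes back to Whitman [27]. The reduction argument in Appendix A follows an idea that Wehrung and Semenova [26] used to embed lattices into lattices of convex sets. The orthogonality in §5.4 resembles that of probabilistic coherence spaces [8], with the inequality reversed.

**Future work.** Our completeness theorem covers the additive fragment and does not reach all of LJ. Distributivity can be restored by first converting to a canonical disjunctive normal form, at exponential cost. We do not know whether it is compatible with both (3) and polynomial time. We claim no efficient algorithm for the extensions in §5.4, and no completeness for the MALL model. Finally, a quadratic program costs more than one pass over a formula. The practical value of ModDL remains to be tested, for instance in Vehicle [9].

## A Proof of Completeness

Suppose that $\varphi\vdash\psi$ is not derivable. We construct a model with $K_\varphi\not\subseteq K_\psi$, which suffices by Theorem 4.1.

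### A.1 Reduction to Ground Formulae

Let the sequent contain $q$ quantifiers. Let $D$ consist of its free variables and $q+1$ new variables, with bound variables renamed apart. Each free variable is assigned to itself. Write $\vdash_D$ for derivability between ground formulae, where quantifiers obey the rules for $|D|$-ary conjunction and disjunction.

A ground derivation of $\varphi\vdash_D\psi$ would give an ordinary derivation. Reading from the root, at each $(\forall R)$ or $(\exists L)$ keep one premise whose element is not free in the conclusion. Such an element exists because each branch instantiates at most $q$ quantifiers. Hence $\varphi\nvdash_D\psi$.

### A.2 A Countermodel in Convex Sets

Build a finite tree whose nodes $u$ carry ground formulae $\lambda(u)$. The root carries $\varphi$. Call a subformula occurrence a *component* of $\lambda(u)$ if it is reached from $\lambda(u)$ through zero or more conjunctions. For each component of the form $\alpha_1\vee\dots\vee\alpha_k$, give $u$ a *family* of $k$ children, carrying $\alpha_1,\dots,\alpha_k$.

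Take the real vector space with the nodes as a basis. Quotient it by the relations saying that a node equals the average of each of its families. Let $y_u$ be the image of $u$, and put $Q=\mathrm{conv}\{y_u\}$. Call a probability vector on the nodes *reduced* if it vanishes on at least one member of every family.

**Claim.** *Every point of $Q$ is the image of exactly one reduced vector.*

For existence, process the families from the deepest upwards. Subtract the minimum mass in the family from every member, and give the removed mass to the parent. This preserves the image and ends in a reduced vector.

For uniqueness, suppose that reduced vectors $\mu\ne\mu'$ have the same image. Then $\mu-\mu'$ is a linear combination of the relations. Choose a deepest family with a nonzero coefficient. On its members, $\mu-\mu'$ is a nonzero constant. But $\mu$ and $\mu'$ both have minimum $0$ there, which is a contradiction. This proves the claim.

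For a ground formula $\alpha$, put
$$U(\alpha)=\{u:\lambda(u)\vdash_D\alpha\},\qquad H(\alpha)=\mathrm{conv}\{y_u:u\in U(\alpha)\}.$$
If a whole family lies in $U(\alpha)$, then so does its parent, by $(\vee L)$ and $(\wedge L)$. Reduction therefore preserves support in $U(\alpha)$. So a point of $Q$ lies in $H(\alpha)$ exactly when its reduced vector is supported in $U(\alpha)$. With $(\wedge R)$ and $(\vee R)$, this gives
$$\bigcap_jH(\alpha_j)\subseteq H\Big(\bigwedge_j\alpha_j\Big),\qquad\mathrm{conv}\bigcup_jH(\alpha_j)\subseteq H\Big(\bigvee_j\alpha_j\Big).$$

Define $h(l)=H(l)$ on literals, and extend $h$ by intersections and convex hulls. By induction, $h(\alpha)\subseteq H(\alpha)$.

We also have $y_u\in h(\gamma)$ for every component $\gamma$ of $\lambda(u)$, by induction on $\gamma$.

- If $\gamma$ is a literal, then $\lambda(u)\vdash_D\gamma$ by the axiom and $(\wedge L)$.
- If $\gamma$ is a conjunction, its conjuncts are components too.
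- If $\gamma$ is a disjunction, then $y_u$ is the average of its family, whose members lie in the sets $h(\alpha_j)$.

Thus $y_{\rm root}\in h(\varphi)$. The unit mass at the root is reduced, and the root is not in $U(\psi)$. Hence $y_{\rm root}\notin h(\psi)$.

### A.3 Realising the Countermodel by Bodies

So far $h(p)$ and $h(\neg p)$ are unrelated. We now realise them as faces of a body and of its negation.

Let $I$ have $k+1$ complementary pairs, where $k\ge\max(1,\dim Q)$. Let $a$ equal $1$ on the first pair and $1/(4k)$ elsewhere. Let $c$ equal $1/4$ on the first pair and $1$ elsewhere. The bilinear form $[\cdot,\cdot]$ is symmetric and nondegenerate, and
$$[a,c]=1,\qquad[a,a]>1,\qquad[c,c]>1 .$$

Put $\Pi=\{z:[a,z]=1\}$ and $\Pi^+=\{z:[a,z]\ge1\}$. Embed $Q$ affinely in $\Pi$, so close to $c$ that its points are positive and $[z,w]\ge1$ for all $z,w\in Q$. Choose a closed ball $B$ around $a$ on which $z>0$ and $[a,z]>1$. For each ground atom $p$, define
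$$C_p=\{z\in B:[z,w]\ge1\text{ for all }w\in h(\neg p)\},\qquad K_p=\mathrm{conv}\big(h(p)\cup C_p\big)+\mathbb R_+^I .$$

The set $C_p$ is compact, contains $a$, and lies strictly above $\Pi$. Since $a>0$, the body $K_p$ lies in $\Pi^+$ and satisfies $K_p\cap\Pi=h(p)$.

Since $a\in K_p$, the body $\neg K_p$ also lies in $\Pi^+$. It contains $h(\neg p)$, by the choice of the embedding and of $C_p$. Now let $w\in\Pi\setminus h(\neg p)$. Affine functions on $\Pi$ are restrictions of linear ones, so separation gives $y$ with $[y,w]<0$ and $[y,\cdot]\ge0$ on $h(\neg p)$. Scale $y$ so that $a+y\in B$. Then $a+y\in C_p$ and $[a+y,w]<1$, so $w\notin\neg K_p$. Therefore $(\neg K_p)\cap\Pi=h(\neg p)$.

On bodies inside $\Pi^+$, intersecting with $\Pi$ commutes with finite intersections and with convex hulls of finite unions. Hence $K_\alpha\cap\Pi=h(\alpha)$ for every $\alpha$, and $y_{\rm root}\in K_\varphi\setminus K_\psi$. ∎

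## B Proof of Theorem 5.6

We may assume that $L,\varepsilon>0$.

### B.1 The Logarithmic Bound

This is the usual random-sign argument from online learning [5]. Let $n=2^k$, index the atoms by $\omega\in\{\pm1\}^k$, and put $h_j(\omega)=\omega_j/L$. Let $x=\sum_j\sigma_jh_j$ with independent uniform signs $\sigma_j$. Then $\max_\omega x(\omega)=k/L$.

Add the summands one at a time. The linear terms have mean zero, so $\mathbb Eg(x)\le g(0)+k/(2L)$. Thus $k/L-\varepsilon\le\varepsilon+k/(2L)$, which gives $L\varepsilon\ge k/4$. ∎

### B.2 Additive Noise

Write $n=2m$. For a set $J$ of $m$ atoms and $1\le k\le m$, let $\varphi_{J,k}$ say that at least $k$ atoms hold in $J$ or at least $k$ hold outside $J$. These properties have monotone formulae of polynomial size [24]. Our family consists of these formulae, together with the conjunction and the disjunction of all atoms. The error bounds for the last two give $\mathbb E(\max_iZ_i-\min_iZ_i)\le2\varepsilon$.

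Let $a_k$ and $b_k$ be the $k$-th largest coordinates of $Z$ inside and outside $J$. Then $\rho_{\varphi_{J,k}}(Z)=\max(a_k,b_k)$, and
$$\sum_{k=1}^m|a_k-b_k|=\int_{\mathbb R}\big|\#\{i\in J:Z_i>t\}-\#\{i\notin J:Z_i>t\}\big|\,dt .$$

Pair up the atoms, and form $J$ by choosing one from each pair at random. For fixed $Z$ and $t$, the difference of counts is a sum of at most $m$ independent signs. Its mean absolute value is therefore at most $\sqrt m$, and it vanishes for $t$ outside the range of $Z$. So some $J$ and $k$ satisfy $\mathbb E|a_k-b_k|\le2\varepsilon/\sqrt m$.

Write $\rho$ for the corresponding robustness, and put $h=2\mathbf 1_J-\mathbf 1$. Then
$$\rho(Z+th)+\rho(Z-th)-2\rho(Z)\ge(a_k+t)+(b_k+t)-2\max(a_k,b_k)=2t-|a_k-b_k| .$$
Taking expectations gives $Lt^2\ge2t-2\varepsilon/\sqrt m$. At $t=1/L$, this is $L\varepsilon\ge\sqrt m/2$. ∎

### B.3 Third Derivatives

We use Lindeberg replacement with limited independence, a standard method in pseudorandomness [20].

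Write $n=2m$ and $N=\lfloor m/(32\ln2m)\rfloor$. Let $X_1,\dots,X_N$ be independent, each a uniformly random row of an $m\times m$ Hadamard matrix multiplied by a random sign. Let $U_1,\dots,U_N$ be independent and uniform on $\{\pm1\}^m$. All these vectors have mean $0$, identity covariance and supremum norm $1$.

Let $\Sigma\subseteq\{\pm1\}^m$ be the set of possible sign patterns of $\sum_jX_j$, counting zero as positive. Then $|\Sigma|\le(2m)^N\le e^{m/32}$. Over the atoms $p_i^{+},p_i^-$, define
$$\varphi=\bigvee_{s\in\Sigma}\bigwedge_{i=1}^mp_i^{s_i}.$$
Restrict to margins of the form $x(p_i^\pm)=\pm y_i$, which preserves the supremum norm. The robustness becomes $\rho(y)=\max_{s\in\Sigma}\min_is_iy_i$. Put
$$\sigma=16\varepsilon,\qquad Y=\frac\sigma{\sqrt N}\sum_jX_j,\qquad T=\frac\sigma{\sqrt N}\sum_jU_j .$$

By construction, $\rho(Y)\ge0$. The coordinates of $T$ are independent and symmetric, with $\mathbb ET_i^2=\sigma^2$ and $\mathbb ET_i^4\le3\sigma^4$. The Paley–Zygmund inequality gives $\Pr(s_iT_i\le-\sigma/2)\ge3/32$. Hence
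$$\Pr\big(\rho(T)>-\sigma/2\big)\le|\Sigma|\,e^{-3m/32}\le e^{-m/16}.$$
We always have $\rho(T)\le\sigma\sqrt N$, so $\mathbb E\rho(T)\le-\sigma/4$ for large $m$. The error bound now gives $\mathbb Eg(Y)-\mathbb Eg(T)\ge2\varepsilon$.

Replace the $X_j$ by the $U_j$ one at a time. In each replacement, the Taylor terms of order at most two have equal expectations. Therefore
$$2\varepsilon\le2N\cdot\frac M6\Big(\frac\sigma{\sqrt N}\Big)^3 .$$
Substituting $\sigma=16\varepsilon$ gives $M\varepsilon^2\ge3\sqrt N/2048$. ∎

### B.4 Log-Sum-Exp

Equivalent negation-free formulae have the same robustness, because $\rho_\psi(x)\ge t$ exactly when $\{i:x_i\ge t\}$ satisfies $\psi$. By part 3, it suffices to show that every QLL robustness has $M\le5\beta^2$. By scaling, we may take $\beta=1$.

Sums and reciprocals preserve the open right half-plane. So, for $\|h\|_\infty\le1$, the function
$$f(\tau)=-\log S_\psi(\exp(-x-\tau h))$$
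is holomorphic on $|\tau|<\pi/2$, and $|\mathrm{Im}f|<\pi/2$ there. For $R<\pi/2$, its third Taylor coefficient is
$$\frac{i}{\pi R^3}\int_0^{2\pi}\mathrm{Im}f(Re^{i\theta})\,e^{-3i\theta}\,d\theta,$$
which has modulus at most $\pi/R^3$. Letting $R\to\pi/2$ gives $|f'''(0)|\le48/\pi^2<5$, for every $x$. ∎

## C Proofs for the Extensions

### C.1 Proof of Theorem 5.7

Let $V$ be the exact violation of $\varphi$, computed with maxima for $\wedge,\forall$ and minima for $\vee,\exists$. These operations preserve $\Lambda$-Lipschitz continuity. All extrema are therefore attained, and $\varphi$ is true exactly when $V\le0$.

Let $V^j$ be the corresponding value at level $j$. We claim that
$$V-2\Lambda2^{-j}\le V^j\le V .$$
For literals this is the Lipschitz bound. It passes through connectives, and it passes through quantifiers because rounding maps $D$ onto $D_j$.

Theorem 5.1 gives $(V^j_+)^2/n_j\le\ell^j_\varphi\le n_j(V^j_+)^2$. So the series is at most $V_+^2$. It vanishes exactly when every $V^j\le0$, that is, when $V\le0$.

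Derivations are respected at each level by Theorem 5.2, and hence by the sum.

For the curvature, apply Theorem 5.4 at each level and use $\|h\|_2^2\le n_j\|h\|_\infty^2$. The remainders sum to at most $4\|h\|_\infty^2$. The series of gradients converges because $\|\nabla\ell^j_\varphi\|_1\le2n_j\|v\|_\infty$. ∎

### C.2 Proof of Theorem 5.8

Phase semantics is sound for any commutative monoid and any choice of pole [15]. So a MALL proof of $\varphi\vdash\psi$ gives $X_\varphi\subseteq X_\psi$, and hence $[\![\varphi]\!]\ge[\![\psi]\!]$.

**Finite support.** Define a finite set of monomials $T_\varphi$ as follows. An atom $p$ has $\{p\}$, negation takes inverses, additives take unions, and multiplicatives take product sets. We claim that
$$X_\varphi=\{z:z|_{T_\varphi}\in K\}\quad\text{for a proper body }K\subseteq\mathbb R_+^{T_\varphi}.$$

This is clear for atoms and intersections. Negation replaces $K$ by its blocker, indexed by the inverse monomials.

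For a tensor, $(X_\varphi X_\psi)^\perp$ is defined by the conditions that $zz'w$ have constant term at least $1$. It is enough to use $z\in X_\varphi$ and $z'\in X_\psi$ supported in $T_\varphi$ and $T_\psi$. These conditions are linear inequalities with nonnegative coefficients in the coordinates $(T_\varphi T_\psi)^{-1}$, so they define a body. It excludes $0$. It contains all large constant vectors, because the coefficient sums of $z$ and $z'$ are bounded away from zero. One more negation proves the claim.

Consequently, $[\![\varphi]\!](r)=E_K\big((g(r))_{g\in T_\varphi}\big)$. Lemma 2.1 gives $[\![\neg\varphi]\!]=1/[\![\varphi]\!]$. The exponent vectors in $T_\varphi$ have $\ell_1$-norm at most $d$, so Theorem 4.2 gives curvature at most $d^2$. For additive formulae, identifying $p^{-1}$ with $\neg p$ recovers §4.2.

**Agreement with QLL.** A product of two polynomials with constant terms at least $1$ again has constant term at least $1$. It follows that $X_\varphi X_\psi\subseteq X_{\varphi\circ\psi}$ when $\circ$ is par. For the tensor, this inclusion holds by definition.

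Suppose $\varphi$ and $\psi$ share no atom. Multiplying their minimisers multiplies the objective values, so $[\![\varphi\circ\psi]\!]\le[\![\varphi]\!][\![\psi]\!]$. The same bound for the negated formula gives equality.

If no atom occurs twice in $\varphi\wedge\psi$, then $T_\varphi$ and $T_\psi$ consist of nonconstant monomials in disjoint sets of atoms. They are therefore disjoint, and the minimisation separates into a sum. Disjunction follows by duality.

**Error.** Fix $r$, and put $P=1+\sum_k(p_k+p_k^{-1})$. We find $z\in X_\varphi$ such that $z\le P^d$ coefficientwise and $g(r)\le G_\varphi(r)$ on the support of $z$. Use induction on the negation normal form.

- For a literal, take its monomial.
- For $\wedge$, take the coefficientwise maximum of the two witnesses.
- For $\vee$, take the witness of the operand with smaller $G$.
- For a multiplicative, take the product of the two witnesses.

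The coefficients of $P^d$ increase with $d$, so the required bound is preserved. They sum to $(2m+1)^d$, which gives $[\![\varphi]\!](r)\le(2m+1)^{2d}G_\varphi(r)$. Applying this to $\neg\varphi$ gives the matching lower bound. ∎
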